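# k-center Clustering with Outliers in Constant MapReduce Rounds, with Local Memory Independent of k and z

Claude

*Autonomous unpublished manuscript*

## Abstract

The $k$-center problem with $z$ outliers asks for $k$ centers that cover all but $z$ of $n$ given points within the smallest possible radius. The known MapReduce algorithms finish on a single reducer, whose memory must therefore grow with $k$ and, if the outlier budget is respected exactly, with $z$. We show that this is unnecessary in metrics of small doubling dimension $D$.

For all constants $\delta,\varepsilon>0$ and $D$, we give a randomized $(2+\varepsilon)$-approximation that takes $O(1)$ rounds, $O(n^\delta)$ local memory, $O(n)$ aggregate memory and polynomial time, for every $k$ and $z$. It exceeds neither budget, sees the metric only through distances, and makes no assumption on the spread of the input. With $O(n\log^2 n)$ aggregate memory it is oblivious to $D$ and handles dimensions up to $\Theta(\log n/\log\log n)$. Under the 1-vs-2 cycles conjecture, no ratio below 2 is possible, even with unlimited local computation. The main new step is an entropy argument that amplifies a local algorithm with success probability about $1/z$ without storing $z$ executions of it.

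## 1 Introduction

In the *$k$-center problem* we are given a set $S$ of $n$ points of a metric space, and we choose $k$ of them as centers so as to minimize the largest distance from a point to its nearest center. One erroneous point can determine this objective. The formulation *with $z$ outliers* [9] therefore lets a solution ignore $z$ points.

Ceccarello, Pietracaprina and Pucci [7] showed that, in spaces of small doubling dimension, MapReduce algorithms for these problems can be nearly as accurate as sequential ones. Their algorithms shrink the input to a *coreset* and cluster it on one reducer. They identify the goal for the model as few rounds, strongly sublinear local memory and linear aggregate memory, and their first open problem is to lower the local memory.

Smaller coresets can only go so far. A coreset needs $\Omega(k+z)$ points [4], so if one percent of the data is noise, one reducer must hold a constant fraction of the input. We ask for a *fully scalable* algorithm, which works with local memory $n^\delta$ for any constant $\delta>0$, whatever $k$ and $z$ are. No reducer of such an algorithm can hold the centers, the outliers or a coreset.

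Outliers change the nature of this task. When $z=0$, any maximal set of points at mutual distance more than twice the optimum is a solution, and maximality is a local condition. When $z>0$, distant regions compete for the same two budgets. Moreover, covering one point too few can increase the radius by an unbounded factor. The usual method of partitioning the space and accepting a small loss along the boundaries thus gives no guarantee.

### 1.1 Related work

Sequentially, the best polynomial-time ratio for $k$-center is 2 unless P = NP [18]. With outliers, Charikar et al. [9] obtained ratio 3, and Chakrabarty, Goyal and Krishnaswamy [8] obtained ratio 2 by linear programming. (The hardness of ratios below 3 quoted in [7] concerns the variant in which some points may not be centers.)

In MapReduce, Malkomes et al. [21] gave a 2-round 13-approximation for the problem with outliers, with local memory $O(\sqrt{n(k+z)})$. The 2-round algorithms of [7] have ratio $3+\varepsilon$, and the randomized one uses local memory $O((\sqrt{n(k+\log n)}+z)(24/\varepsilon)^D)$. De Berg, Biabani and Monemizadeh [4] reduced the coreset size to $O(k/\varepsilon^D+z)$. With $R$ communication rounds, their local memory is $O(n^{1/(R+1)}(k/\varepsilon^D+z)^{R/(R+1)})$. All these bounds are $\Omega(k+z)$.

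Fully scalable algorithms have been studied for $z=0$ in Euclidean space. Following [3, 12], Czumaj, Gao, Ghaffari and Jiang [13] obtained a constant-round $(2+\varepsilon)$-approximation in $\mathbb R^d$ for small $d$, with aggregate memory $n\,(d/\varepsilon)^{O(d)}\,\mathrm{polylog}\,n$. They also obtained ratio $1+\varepsilon$ with $(1+\varepsilon)k$ centers. This is the closest earlier work, and we share its outline of sparsifying the input and then simulating a local algorithm.

For doubling metrics, constant-round partitions and related structures are due to Andoni et al. [2], Oh and Shin [23] and Bhore et al. [5]. The last paper applies them to facility location and to bicriteria $k$-median and $k$-means. We know of no earlier fully scalable constant-round algorithm with constant ratio for $k$-center with outliers, even in the plane.

### 1.2 Our contribution

Fix $\delta\in(0,1)$. The algorithms below take $O(1)$ rounds and $O(n^\delta)$ local memory, and succeed with high probability for all $k$ and $z$. We prove the following.

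- For constant $D$ and $\varepsilon$, there is a polynomial-time $(2+\varepsilon)$-approximation for $k$-center with $z$ outliers with **linear aggregate memory** (Theorem 1 and Corollary 1).
- With aggregate memory $O(n\log^2 n)$, the same holds **without knowledge of $D$**, for all $D$ up to $\Theta(\log n/\log(\varepsilon^{-1}\log n))$ (Corollary 2).
- With unlimited local computation and constant $D$ and $\varepsilon$, the ratio drops to $1+\varepsilon$ if $k+k/n^{\Omega(1)}$ centers are allowed (Theorem 2).
- With only $k$ centers, a ratio below 2 needs $\Omega(\log n)$ rounds under the 1-vs-2 cycles conjecture, already in three dimensions (Theorem 3).

Compared with [4, 7], we use randomization and a larger constant number of rounds, and in return the local memory no longer depends on $k$ or $z$. Compared with the $(2+\varepsilon)$-approximation of [13], we handle outliers, need no coordinates, and avoid aggregate memory exponential in the dimension.

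We start from the Pivot rule of Ailon, Charikar and Newman [1]: pick a random uncovered point, remove its neighborhood as a cluster, and repeat. Ding, Yu and Wang [14] used related random greedy choices for bicriteria clustering with outliers. An elementary calculation shows that the $k$ largest Pivot clusters miss at most $z$ points in expectation. This gives a valid solution with probability only about $1/z$, and running $z$ copies would multiply either the rounds or the aggregate memory by $z$.

Our way around this is to cut the space into random cells and *freeze* the random choices near the cell boundaries. By Shearer's entropy inequality, freezing a small random fraction of the choices rarely halves the success probability, even when that probability is polynomially small. After freezing, the cells no longer interact. Each cell tries many values of its own choices, and different cells may keep different trials. What remains is to divide the $k$ centers among the cells, which we do exactly. No covered point is lost at the boundaries.

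**Organization of the paper.** Section 2 fixes the notation and the model. Section 3 builds the subroutines. Section 4 presents the algorithms and Section 5 the lower bounds. Section 6 concludes.

## 2 Preliminaries

Let $S$ be a set of $n$ points in a metric space with distance $d$, and write $d(s,X)=\min_{u\in X}d(s,u)$. The *radius* of $X\subseteq S$ is the least $r$ such that $d(s,X)\le r$ for at least $n-z$ points $s\in S$. Let $r^*$ be the least radius of a set of at most $k$ points. We assume $k\ge1$ and $k+z<n$, so $r^*>0$. An optimal solution splits $n-z$ points, the *inliers*, into at most $k$ *optimal clusters* of diameter at most $2r^*$.

The space has *doubling dimension* at most $D$, where $D\ge1$, if every ball is covered by $2^D$ balls of half the radius. A ball of radius $\sigma$ is then covered by $8^D$ balls of radius $\sigma/8$, and by $(2\sigma/\sigma')^D$ balls of radius $\sigma'$ for any $\sigma'\le\sigma$.

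Throughout, $\delta\in(0,1)$ is a constant, $\varepsilon\in(0,1]$, and $\Lambda$ is an integer parameter with

$$\Lambda\ge\log_2 n\qquad\text{and}\qquad(\Lambda/\varepsilon)^{200D}\le n^\delta. \tag{1}$$

Put $b=\lceil n^{\delta/8}\rceil$ and $h=\lceil 8/\delta\rceil$. Then $b^h\ge n$ and

$$(\Lambda/\varepsilon)^{12D}\le\sqrt b. \tag{2}$$

Hidden constants depend only on $\delta$ unless stated otherwise. We assume that $n$ exceeds a constant depending only on $\delta$, since smaller inputs fit on one reducer.

We use one result on graphs. The *parallel greedy process* takes a graph with ordered vertices, all initially alive. In each phase, every alive vertex that precedes all its alive neighbors becomes a *pivot*, and then the new pivots and their neighbors die. Run to completion, it selects the same pivots as the sequential process that repeatedly selects the first alive vertex [6].

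**Fact 1** (Fischer and Noever [17, Theorem 1.1]). *There is $\varphi=O(\log n)$ such that, on any $n$-vertex graph with a uniformly random order, all vertices die within $\varphi$ phases with probability at least $1-n^{-2}$.*

### 2.1 Computational framework

We use the MapReduce model as in [7]. In each round, records are grouped by key and each group is processed by a reducer. The local memory $M_L$ bounds the space of a reducer, and the aggregate memory $M_A$ bounds the total space. A word holds a point or a number. As is customary for geometric algorithms, we use exact real arithmetic and random reals. A reducer can evaluate the distance between two points only if it holds both. Input and output are distributed.

We store large sets in *blocks* of $\Theta(b^6)$ records, one block per reducer. A smaller set is handled by one reducer. The blocks of a set can perform the following in $O(h)$ rounds, with aggregate memory linear in the size of the set.

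- They can sort the set by comparisons and compute prefix sums [19].
- They can broadcast a message of $O(b^3)$ words. They can also combine one such message per block under an associative operation, obtaining all prefixes. Both are done along a $b$-ary tree.

Call a procedure *efficient* if it takes $O(1)$ rounds and polynomial time, with $M_L=O(b^8)=O(n^\delta)$ and $M_A=O(n)$.

## 3 Building blocks

This section provides a random cover, an exact method for dividing a budget, and a rough estimate of $r^*$. The ideas are largely known and are credited where they are used. We give full proofs because we need linear memory and independence from the spread.

### 3.1 Random covers and coresets

We split sets recursively by sampling, in the manner of Clarkson [11]. The *landmarks* of $P\subseteq S$ are a uniformly random subset $L\subseteq P$ of size $\min(|P|,b^2)$. A set $X\subseteq P$ is *remote* if, for some $\sigma>0$, it lies in a ball of radius $3\sigma$ and $d(u,L)\ge\sigma$ for all $u\in X$.

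**Lemma 1.** *With probability at least $1-n^{-6}$, every remote set has at most $|P|/b$ points. If $|P|\le b^2$, every remote set is empty.*

*Proof.* The second claim holds because $L=P$. Otherwise, consider the at most $n^2$ subsets of $P$ cut out by balls centered in $P$. One that has more than $8|P|\ln n/b^2$ points misses $L$ with probability at most $n^{-8}$. Suppose no such subset misses $L$.

A remote set splits into at most $8^D$ parts of diameter at most $3\sigma/4$. Each part lies in the ball of radius $3\sigma/4$ around one of its points, and that ball has no landmark. So the set has at most $8^{D+1}|P|\ln n/b^2$ points, which is at most $|P|/b$ by (2). ∎

An *$R$-cover* of $P$ is a family of *cells* $(C_i,C_i^+)$ with $C_i\subseteq C_i^+\subseteq P$ and the following two properties. The sets $C_i$, some of which may be empty, partition $P$. Each $C_i^+$ contains all points of $P$ within distance $R$ of $C_i$. The *multiplicity* $\nu(u)\ge1$ of a point $u$ is the number of sets $C_i^+$ containing it.

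We build a cover using the exponential shifts of Miller, Peng and Xu [22]. Let $\beta=8h\Lambda^2R$ and $g=\lceil10\ln n\rceil$. Start from the single cell $(P,P)$.

To split a cell $(C,C^+)$, draw landmarks $L$ of $C^+$, an exponential variable $\xi_q$ of mean $\beta$ for each $q\in L$, and a uniform $\theta\in[0,\beta)$, all independently. Define

$$F(u)=\min_{q\in L}\big(d(u,q)-\xi_q\big),\qquad I_j=[\,j\beta+\theta,\ (j+1)\beta+\theta)\quad(j\in\mathbb Z).$$

The children of the cell are indexed by pairs $(q,j)$:

- $u\in C$ goes to $C_{q,j}$ if $q$ is the first landmark attaining $F(u)$ and $F(u)\in I_j$;
- $u\in C^+$ goes to $C^+_{q,j}$ if $d(u,q)-\xi_q\le F(u)+2R$ and $[F(u)-R,F(u)+R]$ meets $I_j$.

Children with $C^+_{q,j}=\emptyset$ are dropped. A child is *final* if $j\le g$. We split all non-final cells, for $h$ levels.

**Lemma 2.** *This process yields an $R$-cover with $\mathbb E[\nu(u)]\le1+\Lambda^{-2}$ for every $u\in P$. An efficient procedure runs the process and either reports failure, with probability at most $2\Lambda^{-2}$, or outputs the cover. In the latter case*

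$$\textstyle\sum_i|C_i^+|\le2|P|,\qquad \operatorname{diam}(C_i^+)\le\Lambda^4R\ \text{ for all } i,\qquad \nu(u)\le\sqrt b\ \text{ for all } u.$$

*Proof.* *Cover property.* The function $F$ is 1-Lipschitz. Let $v\in C_{q,j}$ and $d(u,v)\le R$. By induction $u\in C^+$. Also $|F(u)-F(v)|\le R$ and $d(u,q)-\xi_q\le F(v)+R\le F(u)+2R$. Hence $u\in C^+_{q,j}$.

*Multiplicity.* Fix a split and a point $u\in C^+$. Let $Z$ count the landmarks with $d(u,q)-\xi_q\le F(u)+2R$. As in [16],

$$\Pr[Z>i]\le(1-e^{-2R/\beta})^i. \tag{3}$$

To see this, condition on the $(i+1)$-st largest of the values $\xi_q-d(u,q)$ and on which $i$ landmarks exceed it. By memorylessness, their excesses are independent and each stochastically dominates an exponential of mean $\beta$. The event $Z>i$ requires all of them to be at most $2R$.

By (3), $\mathbb E[Z]\le e^{2R/\beta}$. The interval $[F(u)-R,F(u)+R]$ meets one or two of the $I_j$, and $1+2R/\beta$ of them on average over $\theta$. So $u$ enters at least one child, and at most $e^{4R/\beta}$ children in expectation. After $h$ levels,

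$$\mathbb E[\nu(u)]\le e^{4hR/\beta}\le1+\Lambda^{-2}.$$

The total size of the cells never decreases. By Markov's inequality applied to $\sum_u(\nu(u)-1)$, it exceeds $2|P|$ with probability at most $\Lambda^{-2}$.

*Remaining bounds.* While the total size is at most $2|P|$, at most $2hn$ point–cell pairs are processed. A union bound shows that, except with probability $1/n\le\Lambda^{-2}$, all these splits satisfy the conclusion of Lemma 1, all shifts are at most $g\beta$, and all counts $Z$ are at most $g$. Then $\nu(u)\le(2g)^h\le\sqrt b$, and every $u\in C^+_{q,j}$ satisfies

$$d(u,q)\le(j+g+3)\beta,\qquad d(u,L)\ge F(u)\ge(j-1)\beta.$$

A final child thus has diameter at most $(4g+6)\beta\le\Lambda^4R$. If $j>g$, then $j+g+3\le3(j-1)$, so $C^+_{q,j}$ is remote. Non-final cells therefore shrink by a factor $b$ per level, and none remains after $h$ levels.

*Implementation.* At each level, sort the points by cell, draw the landmarks and shifts of each cell, and broadcast them to its blocks. The blocks count the new copies of points before creating them. Report failure if the total size exceeds $2|P|$, a shift exceeds $g\beta$, a count $Z$ exceeds $g$, or a non-final cell survives. ∎

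To build a *coreset of precision $\eta$*, apply Lemma 2 to $S$ with $R=\eta/\Lambda^4$. Choose one point $v$ from each nonempty $C_i$. Give it weight $w_v=|C_i|$, and make it the *proxy* $p(s)$ of every $s\in C_i$. Let $T$ be the set of chosen points. This set may be as large as $S$ and is never gathered, but it is locally small.

**Lemma 3.** *If no failure is reported, then $d(s,p(s))\le\eta$ for all $s\in S$. Moreover, for $\Delta\ge\eta$, any subset of $T$ of diameter at most $\Delta$ has at most $\sqrt b\,(4\Lambda^4\Delta/\eta)^D$ points.*

*Proof.* The first claim follows from the diameter bound of Lemma 2. For the second, split the subset into at most $(4\Delta/R)^D$ parts of diameter at most $R$. The points of a part come from distinct cells, and any one point $u$ of the part lies in $C_i^+$ for all these cells. So the part has at most $\nu(u)\le\sqrt b$ points. ∎

### 3.2 Exact allocation of centers

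An *allocation instance* consists of a budget $k$ and nondecreasing *tables* $f_i:\{0,\dots,m_i\}\to\{0,\dots,n\}$, with $m_i\le b$ and $\sum_i m_i\le n$. The indices $i$ are distinct elements of $\{0,\dots,n-1\}$. The goal is to maximize $\sum_i f_i(j_i)$ subject to $\sum_i j_i\le k$.

The tables need not be concave, and they need not be stored. Each belongs to one of $O(n/b^6)$ blocks, which can recompute it in polynomial time. We combine a price search with a one-dimensional proximity argument of the kind used by Eisenbrand and Weismantel [15].

**Lemma 4.** *Given up to $b$ allocation instances on the same blocks, an efficient procedure computes all their optimal values, and an optimal allocation for any chosen one.*

*Proof.* Consider one instance. If $\sum_i m_i\le k$, take $j_i=m_i$. Otherwise some optimal allocation has sum exactly $k$.

For an integer $\tau\ge0$, give table $i$ the price

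$$\lambda_i(\tau)=\frac1{2n}\left\lfloor\frac{\tau+i}{n}\right\rfloor.$$

Any two prices differ by at most $1/(2n)$, and increasing $\tau$ by one changes at most one price. Let $j_i(\tau)$ be the largest maximizer of $f_i(j)-\lambda_i(\tau)j$, and let $K(\tau)=\sum_i j_i(\tau)$. Then $K(0)>k$ and $K(3n^3)=0$. A $b$-ary search with $O(h)$ steps finds $\tau$ with $K(\tau-1)>k\ge K(\tau)$. Put $j_i^*=j_i(\tau)$. Since only one price changed, $0\le k-K(\tau)<b$.

Among the optimal allocations of sum $k$, choose $(j_i^*+e_i)_i$ with the fewest nonzero $e_i$. We claim that no nonempty set $Q$ of the nonzero $e_i$ sums to zero. For such a set,

$$\sum_{i\in Q}\big(f_i(j_i^*+e_i)-f_i(j_i^*)\big)\le\sum_{i\in Q}\lambda_i(\tau)e_i\le\frac1{2n}\sum_i m_i\le\frac12.$$

The left side is an integer, so it is at most 0. Resetting these $e_i$ to zero would then contradict our choice.

Now order the nonzero $e_i$. Take a positive one when the running sum is at most 0. When the running sum is positive, take a negative one if any remains, and a positive one otherwise. This is always possible because the total lies in $[0,b)$, and all running sums lie in $(-b,b]$. By the claim they are distinct. Hence fewer than $2b$ of the $e_i$ are nonzero.

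For each $e$ with $0<|e|\le b$, list the $2b$ tables with the largest gain $f_i(j_i^*+e)-f_i(j_i^*)$, among those where it is defined. List all of them if there are fewer. If our optimum applies $e$ to a table not on the list for $e$, then some table on that list is unchanged, and we can move the change there without loss. So some optimum uses only listed changes. One reducer finds it from the $O(b^2)$ list entries by dynamic programming over the sum of the changes.

Each search step adds up vectors of $b$ numbers, and the lists are obtained by merging messages of $O(b^2)$ words. For $b$ instances together, the messages have $O(b^3)$ words. ∎

### 3.3 A rough estimate of the radius

Like Har-Peled and Mendel [20], we remove the dependence on the spread through a preliminary approximation within a polynomial factor.

Draw a uniform $\theta\in[0,1)$. Define $\ell(u,q)=\lfloor\theta+\log_2d(u,q)\rfloor$, with $\ell(q,q)=-\infty$. To *order* a set $P$ of at least two points, draw its landmarks $L$, sort $P$ lexicographically by the key $(\ell(u,q))_{q\in L}$, and recursively order each group of equal keys.

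Let $s_1,\dots,s_n$ be the resulting order of $S$, and call the distances $d(s_t,s_{t+1})$ *gaps*. Cutting the sequence at all gaps larger than $y$ splits it into *runs*. Call $y$ *feasible* if the $k$ longest runs contain at least $n-z$ points. Let $y^*$ be the smallest feasible gap, and put $x_0=y^*/(8n^7)$.

**Lemma 5.** *With probability at least $1-n^{-3}$, an efficient procedure computes $x_0$, and $x_0\le r^*\le n^9x_0$.*

*Proof.* Suppose $d(u,q)<d(v,q)$ and $d(u,v)<n^{-7}d(v,q)$. Then $\log_2 d(u,q)$ and $\log_2 d(v,q)$ differ by at most $2n^{-7}$, so $\ell(u,q)\ne\ell(v,q)$ with probability at most $2n^{-7}$. Hence, except with probability $2n^{-4}$, all $u,v,q\in S$ satisfy

$$\ell(u,q)<\ell(v,q)\ \Longrightarrow\ d(v,q)\le n^7d(u,v).$$

Take $i<j$. Consider the recursive call that separates $s_i$ from $s_j$, and the first landmark $q$ at which their keys differ. For $i\le t\le j$ we have $\ell(s_t,q)\le\ell(s_j,q)$, and so

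$$d(s_t,q)\le2d(s_j,q)\le2n^7d(s_i,s_j).$$

Thus all gaps between $s_i$ and $s_j$ are at most $4n^7d(s_i,s_j)$.

It follows that at threshold $8n^7r^*$ each optimal cluster lies in one run, so this threshold is feasible. Since $k<n-z$, some gap is at most this threshold, and the largest such gap defines the same runs. Hence $y^*\le8n^7r^*$. Conversely, one center in each of the $k$ longest runs at threshold $y^*$ shows that $r^*\le ny^*\le n^9x_0$.

We turn to the implementation. A group of at least two points contains no landmark. If the smallest entry of its key is $j$, the group is remote with $\sigma=2^{j-\theta}$. By Lemma 1, the recursion ends within $h$ levels, except with probability $hn^{-5}$. We abandon it otherwise. Keys are never stored: each block of a set holds that set's landmarks and recomputes keys when comparing.

Finally, sort the gaps and find $y^*$ by $b$-ary search. For $b$ thresholds at once, a prefix computation tells each block where the run entering it begins. Each block can then compute the lengths of the runs ending in it. Feasibility is decided by Lemma 4, with one table per run, where $m_i=1$, $f_i(0)=0$ and $f_i(1)$ is the length of the run. ∎

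## 4 MapReduce algorithms

### 4.1 A local rule

Fix a coreset $T$ of precision $\eta$ and a threshold $\rho$. Join two points of $T$ by an edge if their distance is at most $\rho$. A *seed* $\omega\in[0,1)^T$ gives each $v\in T$ the *clock* $-\ln(1-\omega_v)/w_v$. For a uniform seed, the clocks are independent exponentials of rates $w_v$.

Order $T$ by clocks, breaking ties by identifiers, and run $\varphi$ phases of the parallel greedy process. Every vertex that is a pivot or has a pivot neighbor then joins the earliest pivot in its closed neighborhood. The vertices that join $v$ form its *star*. Let $W_v(\omega)$ be the weight of this star, with $W_v(\omega)=0$ if $v$ is not a pivot.

Two properties hold for every seed.

- **Disjointness.** The stars are disjoint, and the star of $v$ lies within distance $\rho$ of $v$.
- **Locality.** $W_v(\omega)$ is determined by the points of $T$ within distance $(2\varphi+2)\rho$ of $v$, with their weights and seed values. Indeed, each phase propagates information over two edges, and forming the stars takes two more.

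Call a seed *good* if the $k$ largest values $W_v(\omega)$ sum to at least $n-z$. (If $|T|<k$, take all of them.)

**Lemma 6.** *If $\rho\ge2r^*+2\eta$, a uniform seed is good with probability at least $1/(2(z+1))$.*

*Proof.* First run the sequential greedy process to completion, and let $W'_v$ be the resulting star weights. The star of a pivot is its alive closed neighborhood at the moment it is selected. By memorylessness, each new pivot is drawn from the alive vertices with probability proportional to weight.

Fix $v$. Let $Y_v$ equal $w_v$ while $v$ is alive, and $W'_v$ afterwards. Suppose $v$ is alive, its alive closed neighborhood has weight $a$, and all alive vertices together have weight $m$. After the next step, the expected value of $Y_v$ is

$$\frac{w_v}{m}\,a+\Big(1-\frac am\Big)w_v=w_v.$$

So $Y_v$ is a martingale over finitely many steps, and $\mathbb E[W'_v]=w_v$.

Let $U$ be the set of proxies of the inliers. Its weight is at least $n-z$. The proxies of one optimal cluster are pairwise within $2r^*+2\eta\le\rho$, so $U$ contains at most $k$ pivots. The variable $n-\sum_{v\in U}W'_v$ is a nonnegative integer of mean at most $z$. By Markov's inequality, it is at most $z$ with probability at least $1/(z+1)$.

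It remains to account for stopping after $\varphi$ phases. Replace each $v$ by a clique of $w_v$ twins with independent exponential clocks of rate 1, and join the cliques of adjacent vertices completely. This gives an $n$-vertex graph with a uniformly random order. Twins die together, and the earliest twin of $v$ has a clock of rate $w_v$. So the parallel process on this graph reproduces the one on $T$. By Fact 1, $W=W'$ except with probability $n^{-2}\le1/(2(z+1))$. ∎

**Remark.** The bound is nearly tight for this rule. Take $k$ distant copies of three points at positions $0,1,3$ on a line, with weights $2m,1,m$, and let $z=km$ and $\rho=5/2$. A good seed must put a middle point first in some copy, or the heaviest point first in every copy. This has probability at most $k/(3m)+(2/3)^k$, which is $O(\log^2z/z)$ for $k=\lceil2\log_2m\rceil$.

### 4.2 Freezing part of the seed

The next lemma says that a rare event usually survives when a few random coordinates are fixed. It follows from the relative-entropy form of Shearer's inequality [10], whose short proof we include. The same principle is familiar from parallel repetition [24].

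**Lemma 7.** *Let $A\subseteq[0,1)^T$ have measure $\mu>0$. Let $B\subseteq T$ be a random set with $\Pr[v\in B]\le\alpha$ for all $v$, and let $\omega$ be a uniform seed independent of $B$. Then, except with probability $7\alpha\ln(1/\mu)$ over $B$ and $\omega_B=(\omega_v)_{v\in B}$,*

$$\Pr[\omega\in A\mid B,\omega_B]\ge\mu/2.$$

*Proof.* Let $Q$ be the uniform distribution and let $Q'$ be $Q$ conditioned on $A$. Order $T$ arbitrarily. Let $\kappa_v\ge0$ be the $Q'$-expected relative entropy, with respect to the uniform law, of the $Q'$-law of $\omega_v$ given all earlier coordinates. By the chain rule,

$$\sum_v\kappa_v=\mathrm{KL}(Q'\,\|\,Q)=\ln(1/\mu).$$

For a fixed $B$, apply the chain rule to the marginals on $B$. The term of $v$ is now conditioned on fewer coordinates, so by convexity it is at most $\kappa_v$. Hence $\mathrm{KL}(Q'_B\,\|\,Q_B)\le\sum_{v\in B}\kappa_v$. The expectation of this bound over $B$ is at most $\alpha\ln(1/\mu)$.

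The density of $Q'_B$ with respect to $Q_B$ is $\gamma=\Pr[\omega\in A\mid B,\omega_B]/\mu$, and it has mean 1. Therefore

$$\mathbb E[\gamma\ln\gamma-\gamma+1]\le\alpha\ln(1/\mu).$$

The function inside the expectation is nonnegative, and it exceeds $1/7$ for $\gamma\le1/2$. Markov's inequality completes the proof. ∎

The events $v\in B$ may be arbitrarily correlated. This is what lets us take $B$ to be the boundary of a random cover.

### 4.3 MapReduce algorithm for k-center with z outliers

The following procedure is intended for a scale $x$ with $x\le r^*\le\Lambda x$. It returns nothing if a subroutine reports failure.

> **Procedure FrozenBoundary$(x)$**
>
> 1. Build a coreset $T$ of precision $\eta=\varepsilon x/8$.
> 2. With fresh randomness, build an $R$-cover $(C_i,C_i^+)$ of $T$ with $R=\Lambda^3x$. Let $B=\{v\in T:\nu(v)\ge2\}$.
> 3. For each $v\in T$, draw independent uniform $a_v,c_v\in[0,1)$. Reset $c_v=0$ if $v\in B$. With $N=4(z+1)\Lambda$, define the seeds $\omega^1,\dots,\omega^N$ by $\omega^t_v=(a_v+t\,c_v)\bmod1$.
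> 4. The *candidate radii* are the numbers $r=x(1+\varepsilon/8)^l\le9\Lambda x/8$, for $l=0,1,\dots$. For each of them, use the local rule with $\rho=2r+2\eta$ to define one table per nonempty $C_i$:
> $$f_i(j)=\max_{1\le t\le N}\ \max_{X\subseteq C_i,\ |X|=j}\ \sum_{v\in X}W_v(\omega^t),\qquad 0\le j\le|C_i|.$$
> 5. Solve these allocation instances with budget $k$. Let $r$ be the smallest candidate whose optimal value is at least $n-z$. Return nothing if there is none.
> 6. For an optimal allocation $(j_i)$ at this $r$, let $(t_i,X_i)$ attain $f_i(j_i)$. Return the centers $\bigcup_iX_i$ and the bound $2r+3\eta$.

**Lemma 8.** *FrozenBoundary is efficient.*

*Proof.* Steps 1 and 2 are efficient by Lemma 2. Each $C_i^+$ has diameter at most $\Lambda^7x$. By Lemma 3 and (2),

$$|C_i^+|\le\sqrt b\,(32\Lambda^{11}/\varepsilon)^D\le b.$$

The cells have total size at most $2n$. We pack them whole into $O(n/b^6)$ blocks, with $w_v,a_v,c_v$ attached to every copy of $v$.

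Every threshold satisfies $\rho\le3\Lambda x$, so $(2\varphi+2)\rho\le R$. By locality, the block holding $C_i^+$ can compute $W_v(\omega^t)$ for all $v\in C_i$ and all $t$. It obtains $f_i$ by going through the $N$ seeds one at a time and sorting the star weights. This takes polynomial time and $O(b^2)$ working space. The seeds are never stored, and the tables are recomputed on demand. There are $O(\varepsilon^{-1}\log\Lambda)\le b$ candidate radii, so Lemma 4 implements the last two steps. ∎

The next lemma shows that cells may safely use different seeds.

**Lemma 9.** *For any $x$, a returned set has at most $k$ points, and its radius is at most the returned bound.*

*Proof.* The set has $\sum_i j_i\le k$ points. Define a single seed $\hat\omega$ by $\hat\omega_v=\omega_v^{t_i}$ for $v\in C_i$.

A point $v\in C_i^+\setminus C_i$ also belongs to another cell. It therefore lies in $B$, and $\omega^t_v=a_v$ for every $t$. Hence $\hat\omega$ agrees with $\omega^{t_i}$ on all of $C_i^+$. By locality, $W_v(\hat\omega)=W_v(\omega^{t_i})$ for every $v\in C_i$.

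Under $\hat\omega$, the stars of the returned centers are disjoint and have total weight $\sum_i f_i(j_i)\ge n-z$. Each point of $S$ whose proxy lies in one of these stars is within $\rho+\eta=2r+3\eta$ of a center. ∎

**Lemma 10.** *If $x\le r^*\le\Lambda x$, then with probability at least $1-9/\Lambda$ the procedure returns a bound of at most $(2+\varepsilon)r^*$.*

*Proof.* Some candidate $r$ satisfies $r^*\le r\le(1+\varepsilon/8)r^*$, and for it

$$2r+3\eta\le(2+\varepsilon/4+3\varepsilon/8)\,r^*\le(2+\varepsilon)r^*.$$

It suffices to show that its allocation instance has value at least $n-z$.

Condition on a successful Step 1. Let $A$ be the set of good seeds for $T$ and $\rho=2r+2\eta$. By Lemma 6, its measure is $\mu\ge1/(2(z+1))\ge1/(2n)$. The set $A$ does not depend on the cover of Step 2.

For the analysis, let the process defining that cover run to the end, even if failure is reported. By Lemma 2,

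$$\Pr[v\in B]\le\mathbb E[\nu(v)-1]\le\Lambda^{-2}.$$

Let $\mu'$ be the probability that a seed equal to $a_v$ on $B$ and uniform elsewhere lies in $A$. By Lemma 7, $\mu'\ge1/(4(z+1))$, except with probability $7\Lambda^{-2}\ln(2n)\le7/\Lambda$. Condition on a cover and on values $(a_v)_{v\in B}$ for which this holds.

For $v\notin B$ and $t\ne t'$, the value $\omega_v^t$ is uniform and independent of $c_v$, while $(t'-t)c_v\bmod1$ is uniform. So the restrictions of $\omega^1,\dots,\omega^N$ to $T\setminus B$ are uniform and pairwise independent. The number of good seeds among them has mean $N\mu'\ge\Lambda$ and variance at most its mean. By Chebyshev's inequality, it is zero with probability at most $1/\Lambda$.

Suppose $\omega^t$ is good. Take the at most $k$ vertices that witness this, and let $j_i$ be the number of them in $C_i$. Then $\sum_i j_i\le k$ and $\sum_i f_i(j_i)\ge n-z$.

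Including the failures of Steps 1 and 2, the total error probability is at most $4\Lambda^{-2}+8/\Lambda\le9/\Lambda$. ∎

The complete algorithm first computes $x_0$ by Lemma 5. For each integer $j$ with $0\le j\le9\log_\Lambda n$, it runs $\lceil6\log_\Lambda n\rceil$ independent copies of FrozenBoundary$(x_0\Lambda^j)$. All copies run in parallel. It outputs the returned set with the smallest bound.

**Theorem 1.** *Fix $\delta\in(0,1)$. Let $S$ be a set of $n$ points in a metric space of doubling dimension at most $D$, and let $\varepsilon$ and $\Lambda$ satisfy (1). For all $k$ and $z$, with probability at least $1-n^{-2}$, the above algorithm returns at most $k$ centers that cover all but at most $z$ points of $S$ within distance $(2+\varepsilon)r^*$. It takes $O(1)$ rounds and polynomial time, with*

$$M_L=O(n^\delta),\qquad M_A=O\big(n(\log_\Lambda n)^2\big).$$

*The hidden constants depend only on $\delta$.*

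*Proof.* By Lemma 5, except with probability $n^{-3}$, one of the scales satisfies $x\le r^*\le\Lambda x$. For large $n$ we have $9/\Lambda\le\Lambda^{-1/2}$. By Lemma 10, the probability that no copy at this scale returns a bound of at most $(2+\varepsilon)r^*$ is therefore at most $n^{-3}$. By Lemma 9, every returned bound is valid, so the smallest one gives the claimed radius. The resource bounds follow from Lemmas 5 and 8, since there are $O((\log_\Lambda n)^2)$ copies. ∎

Choosing $\Lambda=\lfloor\varepsilon n^{\delta/(200D)}\rfloor$, which requires only an upper bound on the dimension, gives:

**Corollary 1.** *For constant $\delta$, $\varepsilon$ and $D$, the $k$-center problem with $z$ outliers has a randomized polynomial-time $(2+\varepsilon)$-approximation with $O(1)$ rounds, $M_L=O(n^\delta)$ and $M_A=O(n)$, for all $k$ and $z$.*

The algorithm does not otherwise use $D$. Choosing $\Lambda=\lceil\log_2n\rceil$ gives:

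**Corollary 2.** *With $M_A=O(n\log^2n)$, one algorithm oblivious to $D$ attains the same ratio, rounds and local memory whenever*

$$D\le\frac{\delta\log_2n}{200\log_2(\lceil\log_2n\rceil/\varepsilon)}.$$

**Remark.** The analysis uses the optimal clusters only through their diameters. The guarantee therefore also holds against the optimum with centers anywhere in the ambient space, which is the benchmark of [13].

### 4.4 Ratio 1+ε with a few extra centers

If local computation is unrestricted, a cell can solve its own coverage problem by enumeration. Modify FrozenBoundary as follows. For a candidate $r$, let $f_i(j)$ be the largest weight of points of $C_i$ within distance $r+2\eta$ of some set of at most $j$ points of $C_i^+$. Use the budget $\lfloor(1+1/\Lambda)k\rfloor$, and return the bound $r+3\eta$.

**Theorem 2.** *Under the hypotheses of Theorem 1, the modified algorithm returns at most $(1+1/\Lambda)k$ centers of radius at most $(1+\varepsilon)r^*$. The success probability, rounds and memory are as in Theorem 1, but the local time may be exponential.*

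*Proof.* The sets $C_i$ are disjoint, so every returned bound is valid.

Suppose $x\le r^*\le\Lambda x$, and take the candidate $r$ from the proof of Lemma 10. Then $r+3\eta\le(1+\varepsilon)r^*$. Let $O$ be an optimal set of centers. If $v\in C_i$ is the proxy of an inlier served by $o\in O$, then $d(v,p(o))\le r+2\eta\le R$, so $p(o)\in C_i^+$. Hence the allocation

$$j_i=\min\big(|C_i|,\ |\{o\in O:p(o)\in C_i^+\}|\big)$$

covers the proxies of all inliers, and has value at least $n-z$.

Its sum is at most $k+\sum_{o\in O}(\nu(p(o))-1)$. The last sum is nonnegative and has mean at most $k/\Lambda^2$, so it exceeds $k/\Lambda$ with probability at most $1/\Lambda$. One copy thus fails with probability at most $4\Lambda^{-2}+1/\Lambda$, and we conclude as in Theorem 1. ∎

## 5 Lower bounds

The extra centers in Theorem 2 cannot be removed, under a standard assumption. The *1-vs-2 cycles conjecture* (see [25]) concerns distinguishing one cycle on $m$ vertices from two cycles on $m/2$ vertices each. It states that this takes $\Omega(\log m)$ rounds with polynomial aggregate memory and local memory $O(m^c)$, for any constant $c<1$. Our reduction uses the classical device of drawing a graph along grid paths.

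**Theorem 3.** *Assume the conjecture, and let $\delta<1/2$. An algorithm with $M_L=O(n^\delta)$ and polynomial $M_A$ that attains a ratio below 2 with constant probability needs $\Omega(\log n)$ rounds. This holds for $z=0$, for points of $\mathbb Z^3$ with the $\ell_1$ distance, and with unlimited local computation.*

*Proof.* Number both the vertices and the edges of the input graph from 1 to $m$. Give vertex $i$ the two *ports* $(6i,0,0)$ and $(6i+3,0,0)$, one for each incident edge. Join them by the axis-parallel path through $(6i,-a_i,0)$ and $(6i+3,-a_i,0)$, where $a_i\in\{2,3,4\}$. This path has length $2a_i+3$.

Represent edge $e$, with ports $(x,0,0)$ and $(x',0,0)$, by the axis-parallel path between them through

$$(x,3e,0),\quad(x,3e,3),\quad(x',3e,3),\quad(x',3e,0).$$

Its length is divisible by 3. Let $S$ consist of the $n=\Theta(m^2)$ lattice points on all these paths. Two points of $S$ are at distance 1 exactly when they are consecutive on a path. So the unit-distance graph of $S$ is a subdivision of the input graph.

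Fix $j\ne1$. Set $a_1=2$, $a_j=4$, and $a_i=3$ otherwise. The vertex paths then have lengths congruent to $1$, $2$ and $0$ modulo 3, respectively. Hence 3 divides $n$, and we put $k=n/3$.

Covering a cycle of length $l$ with radius 1 takes $\lceil l/3\rceil$ centers. So $r^*=1$ if vertices 1 and $j$ lie on the same cycle, and $r^*\ge2$ otherwise. Distances are integers, so in the first case a ratio below 2 forces a solution of radius 1.

The instance can be built, and radius 1 can be verified, in $O(1)$ rounds. Running $O(\log m)$ copies for every $j$ in parallel decides with high probability whether the input is one cycle. The local memory is $O(m^{2\delta})$, so the conjecture applies. ∎

**Remark.** Some bound on $D$ is necessary unconditionally, by a standard query argument (compare [2, 5]). Take $n$ points at mutual distance 1, except for one uniformly random pair at an arbitrarily small distance. Let $k=n-1$ and $z=0$. A solution of bounded ratio must leave out a point of the hidden pair. In $t$ rounds, at most $tM_AM_L$ pairs meet on a reducer, so the success probability is at most $(tM_AM_L+n)/\binom n2$. With $M_A=n\,\mathrm{polylog}\,n$ and $M_L=O(n^\delta)$, polynomially many rounds are needed. This space has $D\le\log_2n$. For constant $\varepsilon$, the range of dimensions in Corollary 2 is therefore within a factor $O(\log\log n)$ of the best possible.

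## 6 Conclusions

In metrics of constant doubling dimension, $k$-center with outliers can be approximated within $2+\varepsilon$ using constantly many rounds, linear aggregate memory and any polynomial local memory, for all $k$ and $z$. The amplification step uses little about the local rule beyond its locality and its inverse-polynomial success probability, so it may apply to other problems with an exact global budget.

The results are asymptotic. We have not optimized the constants or run experiments. Three questions remain open:

- Is there a deterministic algorithm with the same guarantees?
- Can the factor $z+1$ in the local running time be avoided?
- Can linear aggregate memory be combined with obliviousness to $D$?
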